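# Sharp Bounds on the Number of Heaviside Step Functions in Multi-Affine Reformulations of Filippov Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Filippov system with $n$ transversal switching surfaces can be written as a complementarity system by expressing its $2^n$ convex multipliers as multi-affine polynomials, with constant coefficients, in set-valued Heaviside step functions. The usual formula has $n$ step functions, but it can lose Filippov solutions. We determine how many are needed. In state dimension $d$, with $n\to\infty$ and $n\le d\le 2^{o(n)}$, the smallest formula that retains all solutions of all systems has $(1+o(1))\,dn$ step functions. For optimal control of cascade systems, whose switching variables evolve independently of the remaining, unconstrained states, the threshold is $(1+o(1))\,n^2$. An explicit formula of this size gives the correct optimal values in every dimension. For fixed $\delta>0$, every formula with at most $(1-\delta)n^2$ step functions returns an exponentially small value on some piecewise constant problem whose Filippov value is one. The lower bounds follow from a new inequality for multi-affine maps into a simplex.

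*Keywords:* Filippov systems, Heaviside step functions, complementarity systems, numerical optimal control, lower bounds

## 1. Introduction

Let $\gamma$ be the step function with its jump filled in:
$$
\gamma(s)=\{1\}\ \text{ for } s>0,\qquad \gamma(0)=[0,1],\qquad \gamma(s)=\{0\}\ \text{ for } s<0 .
$$
The relation $\alpha\in\gamma(s)$ amounts to two complementarity conditions. The number of step functions in a model therefore determines how many such conditions a discretization carries at each stage.

Consider a system with $n$ switching functions and one vector field in each of the $2^n$ resulting regions. Stewart's reformulation [3] of its Filippov extension [4] has $2^n$ complementarity pairs. It underlies the original method of Finite Elements with Switch Detection (FESD) [2]. Nurkanović, Pozharskiy, Frey and Diehl [1] extend FESD to a reformulation in which each Filippov multiplier is a product of $n$ step functions or their complements. This needs only $2n$ pairs [1, Section 6.4].

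The saving has a price. Proposition 5 of [1] asserts that the product formula gives the whole Filippov set, but its proof establishes only one inclusion. The product formula is the blending, or canopy, selection of [5, 6]. It is known to give a smaller set in general when switching surfaces intersect [7, 8, 9]. The optimal control problems of [1] optimize over states as well as controls, so a lost solution can change the optimal value.

One can try to recover the lost solutions with additional step functions, while keeping the multi-affine structure used in [1]. We ask how many are required. To our knowledge, no superlinear lower bound was known. Related size questions have been studied for linear and mixed-integer formulations [10, 11].

**Contributions.** Our main results concern multi-affine multiplier formulas with constant coefficients (Definition 1). The arguments of the step functions may be arbitrary functions of the state. Let $d$ be the state dimension.

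1. For $2\le n\le d\le2^n$, the least number $m^*(n,d)$ of step functions in a formula that retains all Filippov solutions of all systems satisfies (Theorem 7)
$$
dn\Big(1-5\sqrt{\tfrac{\log_2 d}{n}}\Big)\ \le\ m^*(n,d)\ \le\ n\big(d+\lceil\log_2 d\rceil\big).
$$
2. Suppose the formula may be tailored to a given piecewise constant system and must reproduce its Filippov set. For $n\le d\le2^{o(n)}$, the worst-case number is then $(\frac12+o(1))\,dn$ (Theorem 8).
3. For cascade systems without path or terminal constraints on the non-switching states, $n^2+O(n\log n)$ step functions give the correct optimal values (Theorem 9). With $(1-\delta)n^2$, the value can be wrong by an exponential factor (Theorem 11). Tailoring the formula to the system before the objective is known does not lower this threshold (Theorem 12).

Counting faces of the cube, in the manner of Goemans [10], gives the order of growth in item 1. It misses the constant and gives no quantitative gap in optimal values. For these we prove an inequality (Theorem 5) for a variant of Shtarkov's maximum-likelihood sum [12]. The passage from one variable to many follows the familiar scheme of Bonami's inequality [13]. We also use Fenchel's argument for convex hulls of connected sets [14] and classical facts about polytopes [15, 16].

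**Outline.** Section 2 defines the reformulations, and Section 3 constructs a family of them. Section 4 proves the inequality. Sections 5 and 6 treat exact reformulation and optimal control. Section 7 compares the sizes and gives weaker bounds for two larger classes of reformulations.

**Notation.** We write $n$ and $d$ for the quantities $n_\psi$ and $n_x$ of [1], and assume $2\le n\le d$. The all-ones vector is $e$, and $e_i$ is a unit vector. For a vector $s$, put $\Gamma(s)=\prod_i\gamma(s_i)$. Modes are indexed by $\mathcal J=\{0,1\}^n$, and $\Delta$ is the simplex of probability vectors on $\mathcal J$, with vertices $e_b$. We set $\theta(E)=\sum_{b\in E}\theta_b$. A map is multi-affine if it is affine in each scalar variable separately.

## 2. Filippov systems and their step representations

### 2.1. Piecewise smooth systems

Near a transversal intersection, the switching functions can be taken as coordinates. We therefore write $x=(y,z)\in\mathbb R^n\times\mathbb R^{d-n}$ and let $y_1,\dots,y_n$ be the switching functions. The mode $f_b(x,u)$ acts in the region where $(2b_j-1)y_j>0$ for all $j$.

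Modes are defined everywhere, continuous, and Lipschitz in $x$ uniformly for bounded $u$. Controls are bounded Borel functions. The modes are the columns of a matrix $F(x,u)$. With $\mathcal J(y)=\mathcal J\cap\Gamma(y)$, the Filippov system is
$$
\dot x\in\mathcal F_{\rm F}(x,u)=\{F(x,u)\theta\mid\theta\in\Delta,\ \operatorname{supp}\theta\subseteq\mathcal J(y)\}.\tag{1}
$$
Solutions are absolutely continuous and satisfy the inclusion almost everywhere.

Split $f_b=(g_b,h_b)$ in the same way as $x$. The system is *nodally attractive* if $(2b_j-1)g_{b,j}<0$ for all $b$ and $j$. In that case $y_j\dot y_j\le0$ along solutions, so $y(0)=0$ implies $y\equiv0$.

### 2.2. Step representations

**Definition 1.** A *step representation of size $m$* consists of a map $\varphi:\mathbb R^d\to\mathbb R^m$ and a multi-affine map $\Theta:[0,1]^m\to\Delta$ such that $\operatorname{supp}\Theta(\alpha)\subseteq\mathcal J(y)$ whenever $\alpha\in\Gamma(\varphi(x))$. It replaces (1) by
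$$
\dot x\in\mathcal F_\Theta(x,u)=\{F(x,u)\Theta(\alpha)\mid\alpha\in\Gamma(\varphi(x))\}.\tag{2}
$$
It is *exact in dimension $d$* if, for every system in $\mathbb R^d$ and every control, each solution of (1) solves (2).

By definition $\mathcal F_\Theta\subseteq\mathcal F_{\rm F}$. As in [1], the inclusion (2) can be written with $2m$ complementarity pairs:
$$
\dot x=F(x,u)\Theta(\alpha),\quad \varphi(x)=\lambda^{\rm p}-\lambda^{\rm n},\quad 0\le\lambda^{\rm n}\perp\alpha\ge0,\quad 0\le\lambda^{\rm p}\perp e-\alpha\ge0 .
$$
Lifting variables that merely name subexpressions of $\Theta$ do not change (2), so the lower bounds allow any number of them.

The representation of [1] has $m=n$, $\varphi(x)=y$ and $\Theta=\pi$, where
$$
\pi_b(a)=\prod_{j:\,b_j=1}a_j\prod_{j:\,b_j=0}(1-a_j).\tag{3}
$$

**Example 1.** Let $n=2$, $d=3$ and $f_b=(1-2b_1,\,1-2b_2,\,\mathbf 1[b_1=b_2])$. Solutions starting at the origin slide along $y=0$. In (1), every $\dot z\in[0,1]$ is possible. With (3), sliding forces $a=(\frac12,\frac12)$ and $\dot z=\frac12$. The maximum of $z(1)$ thus drops from $1$ to $\frac12$.

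## 3. A hierarchy of step representations

We describe multi-affine maps by sampling rules. Given $\Lambda:\{0,1\}^m\to\mathcal J$, let $X$ have independent binary entries with means $\alpha_1,\dots,\alpha_m$. The distribution of $\Lambda(X)$ is a multi-affine function of $\alpha$ with values in $\Delta$. The identity rule gives (3).

Fix $k\ge1$ and let $L=\lceil\log_2k\rceil$. Let $\varphi(x)$ consist of $k+L$ copies of $y$, so that $\alpha=(a^1,\dots,a^{k+L})$ with each $a^i\in\Gamma(y)$. Split $X$ into blocks $X^i$ accordingly, and let $\chi(b)\in\{0,1\}$ be the parity of $\sum_jb_j$. The rule is as follows.

1. Read the integer $\tau=\sum_{l=1}^L2^{l-1}\chi(X^{k+l})$ from the last $L$ blocks.
2. Accept block $i<k$ if $\chi(X^i)=\mathbf 1[i>\tau]$. Always accept block $k$.
3. Output the first accepted block.

Call the resulting map $\Theta^{(k)}$. Every block lies in $\mathcal J(y)$ with probability one, so this is a step representation of size $n(k+L)$. Its first member is $\Theta^{(1)}=\pi$.

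**Lemma 2.** *Let $b^1,\dots,b^{k-1}\in\mathcal J(y)$, let $a\in\Gamma(y)$, and let $w\in\mathbb R^k$ be a probability vector. Then some $\alpha\in\Gamma(\varphi(x))$ satisfies*
$$
\Theta^{(k)}(\alpha)=\sum_{i<k}w_ie_{b^i}+w_k\pi(a).
$$
*In particular, every $\theta\in\Delta$ supported on at most $k$ elements of $\mathcal J(y)$ is attained.*

*Proof.* If no $y_j$ vanishes, then $\Gamma(y)$ is a single point and the claim is immediate. Otherwise fix $j$ with $y_j=0$, and let $\bar b$ be $b$ with its $j$-th bit flipped. This flip preserves $\mathcal J(y)$ and changes the parity.

Reorder the first $k-1$ terms so that $b^1,\dots,b^\tau$ are even and the others are odd. Since $0\le\tau<2^L$, we can choose $a^{k+1},\dots,a^{k+L}\in\mathcal J(y)$ whose parities encode $\tau$. Put $a^k=a$ and
$$
a^i=s_ib^i+(1-s_i)\bar b^i,\qquad s_i=\frac{w_i}{w_i+\dots+w_k},\qquad i<k,
$$
with $0/0=0$. Block $i<k$ equals $b^i$ with probability $s_i$ and $\bar b^i$ otherwise. It is accepted exactly in the first case. By telescoping, block $i\le k$ is the first accepted one with probability $w_i$. Block $k$ has distribution $\pi(a)$ and is independent of the others. This proves the formula. The last claim follows from $\pi(b)=e_b$. ∎

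**Example 2.** In Example 1, take $k=2$, $a^1=(\frac12,0)$, $a^2=(1,1)$ and $a^3=(0,1)$. Then $\tau=1$, and the output is $(0,0)$ or $(1,1)$ with equal probability. This recovers the sliding velocity $\dot z=1$.

**Proposition 3.** *For $\Theta=\Theta^{(d)}$, every system in $\mathbb R^d$ satisfies $\mathcal F_\Theta=\mathcal F_{\rm F}$.*

*Proof.* We use Fenchel's argument [14]. Fix $(x,u)$ and $v\in\mathcal F_{\rm F}(x,u)$. By Carathéodory's theorem, $v\in\operatorname{conv}\{f_{b^0},\dots,f_{b^d}\}$ for some $b^i\in\mathcal J(y)$, not necessarily distinct. For $t\in[0,1]$ put
$$
S(t)=\operatorname{conv}\big\{F\pi((1-t)b^0+tb^1),\,f_{b^1},\dots,f_{b^d}\big\}.
$$
The set of $t$ with $v\in S(t)$ is closed and contains $0$. Let $t^*$ be its maximum.

The point $v$ is not interior to $S(t^*)$. If $t^*<1$, an interior point would remain in $S(t)$ for slightly larger $t$. If $t^*=1$, the set has no interior. Hence $v$ is a convex combination of $d$ of the $d+1$ generators of $S(t^*)$. At most one of these is not a mode, and it has the form $F\pi(a)$ with $a\in\Gamma(y)$. Lemma 2 applies. ∎

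## 4. An inequality for multi-affine maps

A selection $\alpha_i$ is a real number, and a few real numbers might seem able to specify many modes. This section shows that, for choosing modes of non-negligible weight, each variable is worth little more than one bit.

### 4.1. One variable

**Lemma 4.** *Let $k,r\ge1$ be integers and let $p_i,q_i\ge0$ for $i=1,\dots,k$. Define*
$$
P_s(t)=\prod_{i=1}^k\big((1-t)p_i^s+tq_i^s\big),\qquad A=\max\{P_{2r}(0),P_{2r}(1)\},\qquad I=\int_0^1P_{2r}(t)\,dt .
$$
*Then*
$$
\max_{t\in[0,1]}P_1(t)^{2r}\le A+\frac4{r+1}\,I.\tag{4}
$$

*Proof.* By continuity we may assume that all $p_i,q_i$ are positive. Put $\ell_i(t)=(1-t)p_i+tq_i$.

*Step 1: $r=1$.* Let $H=P_1^2$ and $v_i(t)=t(1-t)(q_i-p_i)^2/\ell_i(t)^2$. Since $(1-t)p_i^2+tq_i^2=\ell_i^2(1+v_i)$, we have
$$
P_2=H\prod_i(1+v_i)\ge H\sum_iv_i .
$$
Also $H''\ge H\cdot(\log H)''=-2H\sum_i(q_i-p_i)^2/\ell_i^2$. Therefore $-t(1-t)H''(t)\le2P_2(t)$. In the identity
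$$
H(t)=(1-t)H(0)+tH(1)-\int_0^1\min(t,s)\big(1-\max(t,s)\big)H''(s)\,ds,
$$
the kernel lies between $0$ and $s(1-s)$. Hence $H(t)\le\max\{H(0),H(1)\}+2\int_0^1P_2$, which is (4) for $r=1$.

*Step 2: general $r$.* Let $t$ maximize $P_1$. If $t$ is an endpoint, (4) is immediate. By symmetry we may thus assume $0<t\le\frac12$. Both sides of (4) scale equally in each pair $(p_i,q_i)$, so we may also assume $\ell_i(t)=1$ for all $i$. Write
$$
p_i=1-\xi_i,\qquad q_i=1+\frac{1-t}{t}\,\xi_i,\qquad \sigma=\sum_i\xi_i^2 .
$$
Positivity gives $|\xi_i|<1$, and $P_1'(t)=0$ gives $\sum_i\xi_i=0$. Thus $\prod_i(1+\xi_i)\le1$, and
$$
A\ge\prod_i(1-\xi_i)^{2r}\ge\prod_i(1-\xi_i^2)^{2r}\ge1-2r\sigma.\tag{5}
$$
Next, $1+\xi_i=(1-2t)p_i+2tq_i$ is a convex combination, so $(1+\xi_i)^r\le(1-2t)p_i^r+2tq_i^r$. It follows that
$$
(1-t)p_i^r+tq_i^r\ \ge\ \frac{(1-\xi_i)^r+(1+\xi_i)^r}2\ \ge\ 1+\binom r2\xi_i^2 .
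$$
Hence $P_r(t)\ge1+\binom r2\sigma$. Apply Step 1 to the pairs $(p_i^r,q_i^r)$ and then use (5):
$$
A+2I\ \ge\ P_r(t)^2\ \ge\ 1+r(r-1)\sigma\ \ge\ 1+\frac{r-1}2(1-A).
$$
This rearranges to $1\le A+4I/(r+1)$, which is (4). ∎

### 4.2. Many variables

Put $\kappa_r=2+4/(r+1)$. We will use the bound $\log_2\kappa_r\le1+3/(r+1)$.

**Theorem 5.** *For every multi-affine $\Theta:[0,1]^m\to\Delta$ and all integers $k,r\ge1$,*
$$
\sum_{(b^1,\dots,b^k)\in\mathcal J^k}\ \max_{\alpha\in[0,1]^m}\ \prod_{i=1}^k\Theta_{b^i}(\alpha)^{2r}\ \le\ \kappa_r^{\,m}.\tag{6}
$$

*Proof.* For $\zeta\in\{0,1\}^k$ with $|\zeta|$ ones, set
$$
w(\zeta)=\mathbf 1[\zeta\in\{0,e\}]+\frac4{r+1}\int_0^1t^{|\zeta|}(1-t)^{k-|\zeta|}\,dt .
$$
These weights sum to $\kappa_r$. In (4), bound $A$ by $P_{2r}(0)+P_{2r}(1)$ and expand the product in $I$. For nonnegative affine functions $\ell_i$ on $[0,1]$, this gives
$$
\prod_i\ell_i(t)^{2r}\le\sum_\zeta w(\zeta)\prod_i\ell_i(\zeta_i)^{2r},\qquad t\in[0,1].\tag{7}
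$$

We prove (6) by induction on $m$, allowing a different multi-affine map $\Theta^i:[0,1]^m\to\Delta$ in each factor. For $m=0$ the sum is $\prod_i\sum_b(\Theta^i_b)^{2r}\le1$. For $m\ge1$ write $\alpha=(\alpha',t)$. By (7),
$$
\max_\alpha\prod_i\Theta^i_{b^i}(\alpha)^{2r}\le\sum_\zeta w(\zeta)\max_{\alpha'}\prod_i\Theta^i_{b^i}(\alpha',\zeta_i)^{2r}.
$$
Sum over $(b^1,\dots,b^k)$. For each $\zeta$, apply the induction hypothesis to the maps $\Theta^i(\cdot,\zeta_i)$. The result is at most $\sum_\zeta w(\zeta)\kappa_r^{m-1}=\kappa_r^m$. ∎

The bound does not depend on $k$. Its base tends to $2$ as $r\to\infty$, and the case $\Theta=\pi$, $k=1$ shows that no base below $2$ is possible. With exponent $1$ in place of $2r$, no bound independent of $k$ exists: a single coin then gives the Shtarkov sum of the Bernoulli model, which grows like $\sqrt k$ [12].

**Corollary 6.** *Let $2\le k\le2^n$. If a multi-affine $\Theta:[0,1]^m\to\Delta$ attains the uniform distribution on every $k$-element subset of $\mathcal J$, then*
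$$
m\ge kn\Big(1-5\sqrt{(\log_2k)/n}\Big).
$$

*Proof.* The entries of any $k$-tuple lie in some $k$-element set, so each of the $2^{nk}$ terms of (6) is at least $k^{-2rk}$. With $\lambda=(\log_2k)/n\in(0,1]$, we obtain
$$
\frac m{kn}\ \ge\ \frac{1-2r\lambda}{1+3/(r+1)}\ \ge\ 1-2r\lambda-\frac3{r+1}.
$$
Take $r=\lfloor\lambda^{-1/2}\rfloor$. ∎

## 5. The size of exact step representations

### 5.1. One representation for all systems

Let $m^*(n,d)$ be the least size of a step representation that is exact in dimension $d$.

**Theorem 7.** *For $2\le n\le d\le2^n$,*
$$
dn\Big(1-5\sqrt{(\log_2d)/n}\Big)\le m^*(n,d)\le n\big(d+\lceil\log_2d\rceil\big).
$$
*In particular, $m^*(n,d)=(1+o(1))\,dn$ as $n\to\infty$ with $\log d=o(n)$.*

*Proof.* The upper bound is Proposition 3. For the lower bound, let $E\subseteq\mathcal J$ have $d$ elements. Let the modes $f_b$, $b\in E$, be the vertices of a $(d-1)$-simplex with barycenter $0$ in the hyperplane $\{v\in\mathbb R^d\mid v_d=0\}$. Let all other modes equal $e_d$. Then $x\equiv0$ solves (1).

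Exactness yields $\alpha$ with $F\Theta(\alpha)=0$. The last coordinate forces $\operatorname{supp}\Theta(\alpha)\subseteq E$, and affine independence forces $\Theta(\alpha)$ to be uniform on $E$. Since $E$ was arbitrary, Corollary 6 applies with $k=d$. ∎

### 5.2. Representations tailored to one system

Let $m^\circ(n,d)$ be the least $m$ such that each system with constant modes in $\mathbb R^d$ has its own step representation of size at most $m$ with $\mathcal F_\Theta=\mathcal F_{\rm F}$. The construction below uses step functions whose argument is identically zero. These are algebraic variables ranging over $[0,1]$.

**Theorem 8.** *Let $4\le n\le d\le2^n$ and $k=\lfloor d/2\rfloor$. Then*
$$
kn\Big(1-5\sqrt{(\log_2k)/n}\Big)\le m^\circ(n,d)\le kn+d+4n+1 .
$$

*Proof.* For the lower bound we use the moment curve, as in [15]. Choose distinct reals $t_b$ and put
$$
f_b=(t_b,t_b^2,\dots,t_b^d).\tag{8}
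$$
Let $\vartheta$ be uniform on a $k$-element set $E$. Equality of the two sets at $x=0$ gives $\theta=\Theta(\alpha)$ with $F\theta=F\vartheta$. Thus $\sum_b\theta_bp(t_b)=\sum_b\vartheta_bp(t_b)$ for every polynomial $p$ of degree at most $d$. Taking $p(t)=\prod_{b\in E}(t-t_b)^2$ shows that $\operatorname{supp}\theta\subseteq E$. Taking the Lagrange polynomials on $E$ then shows that $\theta=\vartheta$. Corollary 6 applies.

For the upper bound, we first show that the convex hull of at most $N$ points in $\mathbb R^d$ is the union of the hulls of at most $2N^k$ tuples of $d+1$ of these points, with repetitions allowed. This is trivial for at most $d+1$ points. For more points in general position, the hull is a simplicial polytope. By the upper bound theorem [16], it has at most
$$
\binom{N-\lceil d/2\rceil}{\lfloor d/2\rfloor}+\binom{N-\lfloor d/2\rfloor-1}{\lceil d/2\rceil-1}\le2N^k
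$$
facets, and we join each facet to one fixed vertex. For arbitrary points, approximate by configurations in general position. Pass to a subsequence with a constant list of index tuples and take the limit.

Apply this to each of the $3^n$ sets $\mathcal J(y)$, with $N=2^n$. Together the tuples form a list of length at most $2^{kn+2n+1}$. Define a sampling rule as follows.

1. Use $kn+2n+1$ bits with argument zero to address a tuple in the list, assigning unused addresses arbitrarily.
2. Use $d$ more such bits to select an entry $b$ of the tuple: take the position of the first one, or position $d+1$ if there is none.
3. Use two blocks $X^1,X^2$ with argument $y$, and output the coordinatewise majority of $b,X^1,X^2$.

If $y_j\ne0$, then $X^1_j$ and $X^2_j$ both have the value prescribed by the sign of $y_j$. The output therefore lies in $\mathcal J(y)$. If $y_j=0$, we may choose $X^1_j=0$ and $X^2_j=1$, so that every $b\in\mathcal J(y)$ is output unchanged. The address can be chosen deterministically, and the second step realizes any weights on the tuple, as in Lemma 2. Hence $\mathcal F_\Theta=\mathcal F_{\rm F}$. ∎

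## 6. The threshold for optimal control

Correct optimal values require less than exactness, since a lost solution may be approximated by retained ones. We call a system a *cascade system* if the components $g_b$ depend only on $(y,u)$. Every system with constant modes is of this type.

### 6.1. A representation of quadratic size

**Theorem 9.** *Consider a cascade system and the representation $\Theta^{(n+1)}$, which has size $n(n+1+\lceil\log_2(n+1)\rceil)$. Every solution of (1) on $[0,T]$ is a uniform limit of solutions of (2) with the same control, initial value and component $y(\cdot)$.*

*Consequently, (1) and (2) give the same optimal value whenever the objective is continuous in $x(\cdot)$ in the uniform norm and the constraints involve only $u(\cdot)$, $y(\cdot)$ and $x(0)$.*

*Proof.* Let $x=(y,z)$ solve (1). By Filippov's selection lemma [17], there is a Borel function $\theta(t)\in\Delta$, supported in $\mathcal J(y(t))$, with $\dot x=F(x,u)\theta$ almost everywhere. Let $G(t)$ have columns $g_b(y(t),u(t))$, and define
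$$
P(t)=\{\vartheta\in\Delta\mid\operatorname{supp}\vartheta\subseteq\mathcal J(y(t)),\ G(t)\vartheta=G(t)\theta(t)\}.
$$
This polytope is cut from an orthant by $n+1$ equations, so its vertices have at most $n+1$ nonzero entries. Let $Q(t)$ consist of all points of $P(t)$ with at most $n+1$ nonzero entries. Then $Q$ has a Borel graph and $\operatorname{conv}Q(t)=P(t)$.

For a set-valued map with Borel graph and nonempty values in $\Delta$, taking convex hulls does not change the set of integrals of measurable selections [18, Theorem 3]. Divide $[0,T]$ into $\nu$ equal intervals. We obtain a measurable $\theta^\nu(t)\in Q(t)$ with the same integral as $\theta$ on each interval. Thus $\theta^\nu\to\theta$ weak-$*$ in $L^\infty$. Let $z^\nu$ solve
$$
\dot z^\nu=\sum_b\theta^\nu_b\,h_b(y,z^\nu,u),\qquad z^\nu(0)=z(0).
$$
Since $G\theta^\nu=\dot y$, the cascade structure and Lemma 2 show that $(y,z^\nu)$ solves (2).

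The functions $t\mapsto\int_0^t\sum_b(\theta^\nu_b-\theta_b)h_b(y,z,u)\,ds$ are uniformly Lipschitz and tend to zero pointwise, hence uniformly. Gronwall's inequality now gives $z^\nu\to z$ uniformly. ∎

### 6.2. A family of sliding modes

For the lower bounds we construct dynamics in which sliding requires $n+1$ classes of modes to carry almost equal weight.

Partition $\mathcal J$ into $\mathcal C_0=\{e\}$ and classes $\mathcal C_1,\dots,\mathcal C_n$ such that
$$
b_i=0\ \text{ for } b\in\mathcal C_i,\qquad |\mathcal C_i|\ge\frac{2^n}{4n},\qquad i=1,\dots,n.\tag{9}
$$
To do so, give each class in turn $\lfloor2^{n-1}/n\rfloor$ unused elements among the $2^{n-1}$ with $b_i=0$. Then assign each remaining $b\neq e$ to any $i$ with $b_i=0$. Put $v_0=-e$ and $v_i=e_i$ for $i\ge1$, and define
$$
g_b=v_i-\varepsilon(2b-e)\quad\text{for } b\in\mathcal C_i,\qquad \varepsilon=\frac1{2n(n+1)}.\tag{10}
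$$
Let $\mathcal B=\mathcal C_1\times\dots\times\mathcal C_n$. For $B=(b^1,\dots,b^n)\in\mathcal B$, write $E_B=\{e,b^1,\dots,b^n\}$.

**Lemma 10.** *The vectors (10) have the following properties.*

*(a) For all $b,j$, we have $(2b_j-1)g_{b,j}\le-\varepsilon$ and $|g_{b,j}|\le2$.*

*(b) If $\vartheta\ge0$ has total mass $\rho$ and $\|\sum_b\vartheta_bg_b\|_\infty\le\beta$, then for all $i$,*
$$
\Big|\vartheta(\mathcal C_i)-\frac{\rho}{n+1}\Big|\le2(\varepsilon\rho+\beta).
$$

*(c) For every $B\in\mathcal B$, we have $0\in\operatorname{conv}\{g_b\mid b\in E_B\}$.*

*Proof.* For $b\in\mathcal C_i$, the number $(2b_j-1)v_{i,j}$ is $0$ or $-1$. This gives (a).

In (b), the $j$-th coordinate gives $|\vartheta(\mathcal C_j)-\vartheta(\mathcal C_0)|\le\varepsilon\rho+\beta$. Any two class masses differ by at most twice this amount, and their mean is $\rho/(n+1)$.

If (c) fails, there is $c$ with $\|c\|_1=1$ and $c^\top g_b>0$ for all $b\in E_B$. Then $c_i>-\varepsilon$ for each $i$, and $\sum_ic_i<\varepsilon$. Hence
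$$
\|c\|_1=\sum_ic_i+2\sum_i\max(-c_i,0)<(2n+1)\varepsilon<1,
$$
a contradiction. ∎

### 6.3. An exponential gap below the threshold

**Theorem 11.** *Let $0<\delta<1$ and $d=n+1$. For every step representation of size $m\le(1-\delta)n^2$, there is a nodally attractive system with constant modes and $h_b\in\{0,1\}$ such that, with $x(0)=0$:*

*(a) the maximum of $z(1)$ over solutions of (1) is $1$;*

*(b) every solution of (2) satisfies $z(1)\le2(n+1)^2\,2^{-\delta^2n/24}$.*

*Proof.* Let $r=\lfloor6/\delta\rfloor\ge6$ and $\eta=2^{-\delta^2n/24}$. Then $\log_2\kappa_r\le1+\delta/2$, so $\kappa_r^m\le2^{(1-\delta/2)n^2}$. By (9), $|\mathcal B|\ge(2^n/(4n))^n$. Theorem 5 with $k=n$ therefore gives $B\in\mathcal B$ such that
$$
\max_\alpha\prod_{i=1}^n\Theta_{b^i}(\alpha)^{2r}\le\big(4n\,2^{-\delta n/2}\big)^n .
$$
For every $\alpha$ it follows that
$$
\min_i\Theta_{b^i}(\alpha)\le\big(4n\,2^{-\delta n/2}\big)^{1/(2r)}\le(4n)^{1/12}\eta\le n\eta.\tag{11}
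$$

With $g_b$ from (10), define
$$
f_b=(g_b,1)\ \text{ for } b\in E_B,\qquad f_b=\big(\tfrac\eta8g_b,0\big)\ \text{ otherwise.}
$$
The system is nodally attractive by Lemma 10(a). By Lemma 10(c), $x(t)=(0,t)$ solves (1). Since $\dot z\le1$ always holds, (a) follows.

Any solution of (2) starting at the origin has $y\equiv0$. At almost every time, its multiplier $\theta=\Theta(\alpha)$ thus satisfies $\|\sum_{b\in E_B}\theta_bg_b\|_\infty\le\eta/4$, and $\dot z=\rho:=\theta(E_B)$. Apply Lemma 10(b) to the restriction of $\theta$ to $E_B$. For each $i$,
$$
\theta_{b^i}\ge\frac\rho{n+1}-2\varepsilon\rho-\frac\eta2\ge\frac\rho{2(n+1)}-\frac\eta2 .
$$
Together with (11), this gives $\rho\le2(n+1)^2\eta$. Integration proves (b). ∎

### 6.4. One system that is hard for all representations

The system in Theorem 11 depends on the representation and has exponentially slow modes. Neither feature is needed for the threshold $n^2$.

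**Theorem 12.** *There is an absolute constant $C$ with the following property. For each $n\ge3$, there is a system in dimension $d=n+n^3$, with $g_b$ given by (10) and constant unit vectors $h_b$, such that every step representation of size $m$ admits a vector $c\in\mathbb R^{n^3}$ for which, with $x(0)=0$:*

*(a) $|c^\top h_b|\le1+2/\sqrt n$ for all $b$;*

*(b) some solution of (1) has $c^\top z(1)\ge1-2/\sqrt n$;*

*(c) every solution of (2) has $c^\top z(1)\le m/n^2+C\sqrt{(\log n)/n}$.*

*Proof.* *Step 1: the system.* Let $D=n^3$, and draw the $h_b$ independently and uniformly from $\{\pm D^{-1/2}\}^D$. Put $c_B=\sum_{b\in E_B}h_b$. Call $B\in\mathcal B$ *good* if
$$
\big|c_B^\top h_b-\mathbf 1[b\in E_B]\big|\le2/\sqrt n\quad\text{for all } b\in\mathcal J.\tag{12}
$$
Conditionally on $h_b$, the expression inside the absolute value is a sum of at most $(n+1)D$ independent symmetric variables $\pm1/D$. By Hoeffding's inequality [19] and a union bound, $B$ fails to be good with probability at most
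$$
2^{n+1}\exp\big(-2n^2/(n+1)\big)<\tfrac12 .
$$
Fix the $h_b$ so that more than half of all $B$ are good.

*Step 2: the objective.* For good $B$, the vector $c_B$ satisfies (a) by (12), and (b) by (12) and Lemma 10(c). If $m>n^2$, then (c) follows from (a). So assume $m\le n^2$, and set
$$
r=\Big\lfloor\sqrt{n/\log_2n}\Big\rfloor,\qquad R=n+\frac{3n^2}{r+1}+4rn\log_2n+n\log_2(4n),\qquad k=\Big\lceil\frac{m+R+1}n\Big\rceil .
$$
Note that $R=O(n^{3/2}\sqrt{\log n})$. Call $B$ *reached* if, for some $\alpha$, at least $k$ of the numbers $\Theta_{b^1}(\alpha),\dots,\Theta_{b^n}(\alpha)$ are at least $n^{-2}$.

If $k>n$, no $B$ is reached. Otherwise, Theorem 5 shows that at most $\kappa_r^mn^{4rk}$ tuples of $k$ modes can simultaneously receive weights of at least $n^{-2}$. There are at most $2^n$ choices of $k$ positions. By (9), the fraction of reached $B$ is therefore at most
$$
2^n\kappa_r^mn^{4rk}\big(4n\,2^{-n}\big)^k\le2^{m-kn+R}\le\tfrac12 .
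$$
Choose $B$ that is good and not reached, and put $c=c_B$.

*Step 3: the value.* Along a solution of (2) we have $y\equiv0$. At almost every time, Lemma 10(b) bounds the weight of each class under $\theta=\Theta(\alpha)$ by $1/(n+1)+2\varepsilon=1/n$. Apart from $e$, at most $k-1$ elements of $E_B$ have weight at least $n^{-2}$. Hence $\theta(E_B)\le(k+1)/n$, and (12) gives
$$
c^\top\dot z\le\frac{k+1}n+\frac2{\sqrt n}\le\frac m{n^2}+\frac{R+1}{n^2}+\frac2n+\frac2{\sqrt n}.
$$
Integration proves (c). ∎

## 7. Comparison with other reformulations

Table 1 lists the numbers of complementarity pairs. In every row the multiplier vector has $2^n$ entries, one for each mode in the data.

**Table 1.** Sizes and guarantees of the reformulations.

| Reformulation | Complementarity pairs | $n=20$, $d=40$ | Guarantee |
|---|---|---|---|
| Stewart [3] | $2^n$ | 1,048,576 | all Filippov solutions |
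| $\Theta^{(d)}$ | $2n(d+\lceil\log_2d\rceil)$ | 1,840 | all Filippov solutions |
| $\Theta^{(n+1)}$ | $2n(n+1+\lceil\log_2(n+1)\rceil)$ | 1,040 | optimal values as in Theorem 9 |
| Product formula [1] | $2n$ | 40 | a subset of the Filippov solutions |

One might hope to do much better by using other linear programs, for example a mixture of Stewart's simplices and step functions, or by giving up multi-affinity. Two elementary arguments limit these options. The first is the face count of [10].

**Proposition 13.** *Let $2\le n\le d\le2^n$.*

*(a) Let $P_1,\dots,P_s$ be fixed polytopes described by linear equations and a total of $M$ inequalities. Let $\Theta:\prod_lP_l\to\Delta$ be affine in each block. Suppose each block solves a linear program over $P_l$ with a state-dependent objective. If the resulting reformulation is exact in dimension $d$, then $M\ge d(n-\log_2d)$.*

*(b) In Definition 1, allow $\Theta$ to be any Lipschitz map into $\Delta$, but require each component of $\varphi$ to be one of the $y_j$. If $\mathcal F_\Theta=\mathcal F_{\rm F}$ for the system (8), then $m\ge d\,\lfloor n/\lceil\log_2(d+1)\rceil\rfloor$.*

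*Proof.* (a) A point in the relative interior of a face of $P_l$ is a strictly positive convex combination of all vertices of that face. Expanding block by block shows that the support of $\Theta$ depends only on which inequalities are active. There are thus at most $2^M$ supports. The proof of Theorem 7 shows that all $d$-element sets occur, so $2^M\ge\binom{2^n}d\ge(2^n/d)^d$.

(b) Let $K$ be a set of $\lceil\log_2(d+1)\rceil$ indices, and take a point where $y_j=0$ exactly for $j\in K$. At least $d+1$ modes meet there, and any $d+1$ of the vectors (8) are affinely independent. The Filippov set therefore has positive volume. A Lipschitz image of a cube of dimension less than $d$ has volume zero, so at least $d$ components of $\varphi$ belong to $\{y_j\mid j\in K\}$. Sum over disjoint sets $K$. ∎

Each inequality in (a) contributes one complementarity pair to the optimality conditions. For $\log d=o(n)$, the representation $\Theta^{(d)}$ is thus within a factor $2+o(1)$ of the best reformulation in this larger class.

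## 8. Summary

The linear size of the Heaviside step reformulation cannot be combined with equivalence to general Filippov systems. Among multi-affine formulas with constant coefficients, $(1+o(1))\,dn$ step functions are necessary and sufficient for exactness when $n\le d\le2^{o(n)}$. For the optimal control problems of Theorem 9, the corresponding number is $(1+o(1))\,n^2$. Any fixed fractional saving below it can cost almost the entire optimal value. Both upper bounds come from one hierarchy that starts with the formula of [1].

These are worst-case bounds, and they rely on sliding with non-unique Filippov multipliers. Structured systems may need far fewer step functions. Our results concern the continuous-time models. The FESD convergence theory of [1] assumes a rank condition that makes the selections locally unique, and we do not claim that it extends to $\Theta^{(k)}$. The sharp constant for $d$ exponential in $n$ also remains open.
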